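# The exact price of doing as well as both the expert and the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a discrete distribution from a sample and from an expert model of unknown quality. Besson, Le Pennec and Allassonnière gave a barycenter of the two whose $L^1$ error is, with high probability, at most twice the error of the expert and at most twice the confidence radius of the data. We replace these factors by $a$ and $b$ and determine all the pairs $(a,b)$ that can be guaranteed. They are bounded by an explicit curve from $(1,1+\sqrt2)$ to $(2,2)$. A new estimator attains this curve at every sample size, with no remainder term, and no estimator goes below it. Barycenters have their own exact curve, from $(1,3)$ to $(2,2)$, so they are suboptimal for every $a<2$ however their weight is chosen. For the Kullback-Leibler loss, no pair of constants is possible.

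## 1 Introduction

We wish to estimate a distribution $p^\star$ on $K\ge2$ points. An expert provides a guess $p^{\rm expert}$, and we then observe $n$ independent draws from $p^\star$. In the application of [6], the guess comes from the medical literature on a rare disease and the draws are the symptoms of successive patients.

The estimator of [6] moves the empirical distribution towards the expert by at most a confidence radius $\epsilon_n$. With probability at least $1-\delta$, it satisfies

$$\|\hat p-p^\star\|_1\le 2\min\{\|p^{\rm expert}-p^\star\|_1,\ \epsilon_n\}.\tag{1}$$

This guarantee allows the data to double the error of a good expert. A user may prefer an update that is never worse than the expert, or worse by at most ten percent. We compute what such a requirement costs against the data. For instance, being never worse than the expert costs exactly a factor $1+\sqrt2$, and exactly a factor $3$ if the estimator must be a barycenter. It also follows that neither factor $2$ in (1) can be lowered while the other is kept.

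Section 2 states the problem and section 3 reviews the literature. Section 4 gives the two curves, the optimal estimator and the result for the Kullback-Leibler loss. The proofs are in the appendices.

## 2 Comparing an estimator with the expert and the data

### 2.1 The two models

Let $\mathcal C$ be the probability simplex and $\|\cdot\|$ the $L^1$ norm. We write $q=p^{\rm expert}\in\mathcal C$ for the expert and $x=p_n^{\rm emp}$ for the empirical distribution.

We fix any family of radii $\epsilon_n=\epsilon_n(K,\delta)>0$ such that, for some constants $C_K$,

$$\mathbb P\big[\mathbb{KL}(x\|p^\star)\le\epsilon_n^2/2\big]\ge1-\delta\quad\text{for all }p^\star\in\mathcal C,\tag{2}$$

$$n\epsilon_n^2/2\le\log(1/\delta)+C_K\log(n+1).\tag{3}$$

By Pinsker's inequality, $\|x-p^\star\|\le\epsilon_n$ on the event in (2). The method of types gives such radii with $C_K=K$. So does the sharper inequality of Mardia et al. [16, Theorem 3], the work used in [6] to calibrate $\epsilon_n$. One may also take the smallest radius satisfying (2). Our results are the same for all these choices.

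### 2.2 Attainable pairs of constants

We call $(a,b)$ *attainable* if for all $n$, $K$, $\delta\in(0,1)$ and $q$ there is a possibly randomized estimator $\hat p\in\mathcal C$ such that, for all $p^\star\in\mathcal C$,

$$\mathbb P\Big[\|\hat p-p^\star\|\le\min\{a\|q-p^\star\|,\ b\,\epsilon_n\}\Big]\ge1-\delta.\tag{4}$$

The pair is *attainable by barycenters* if we can take $\hat p=(1-\alpha)q+\alpha x$, where $\alpha\in[0,1]$ may depend on the sample in any way. Thus (1) says that $(2,2)$ is attainable by barycenters.

## 3 Related works

### 3.1 Estimation with a guess

The closest work is [6], which proves (1) and gives no lower bound. Balasundaram and Thangaraj [3] study barycenters in expected squared $L^2$ loss when a bound on the error of the guess is known. They obtain rates that are tight up to constants for some guesses. Here the error of the guess is unknown, and the constants are the object of study.

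### 3.2 Doing well at a point

Trading performance near a guess against worst-case performance goes back to Hodges and Lehmann [12] and Bickel [5]. Constrained risk inequalities [8, 9] bound such trade-offs using two distributions. Two distributions suffice for the elementary bound $b\ge2$ below, but our curve comes from averaging the expert constraint over many distributions. The change of measure we use to impose these constraints simultaneously is classical, in the manner of Bahadur [2].

### 3.3 Hypothesis selection

To compete in $L^1$ with the best of several fixed distributions, the optimal factor is $3$ if one must output a candidate and $2$ otherwise, as shown by Bousquet, Kane and Moran [7]. Aamand et al. [1] determine the optimal factor for mixtures. These results allow an additive error and limit the dependence of the sample size on the alphabet. With a single candidate their problem is trivial, so they do not determine the constants in (4). Our separation between barycenters and general estimators is in the same spirit.

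### 3.4 Projections and Pinsker's inequality

In a Hilbert space, projecting $q$ on a closed convex set brings it closer to every point of the set. Points with this property may fail to exist in other norms, which is the subject of best coapproximation and minimal points [11, 4]. Our case $a=1$ is a quantitative substitute for Kullback-Leibler balls in $L^1$.

We use the pointwise inequality behind Kemperman's proof of Pinsker's inequality [14]. We also use Kullback's refinement [15] (see also [10]):

$$\mathbb{KL}(x\|p)\ge\tfrac12\|x-p\|^2+\tfrac1{36}\|x-p\|^4.\tag{5}$$

Our estimator averages clipped likelihood ratios. Clipping of this kind is familiar from Huber's robust tests [13].

## 4 Optimal constants and the estimators that attain them

### 4.1 The optimal curve in $L^1$ norm

For $a\ge1$, put $c=a-1$ and

$$\beta(a)=\sqrt{1+\sup_{0<\lambda\le1}\Big(1-\frac c\lambda\Big)_+^2\,\frac{1-\lambda}{1+\lambda}},\qquad B(a)=1+\beta(a).\tag{6}$$

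Then $B(1)=1+\sqrt2$, $B(a)>2$ for $a<2$, and $B(a)=2$ for $a\ge2$. For $1<a<2$, differentiation shows that the supremum is reached at $\lambda=(c+\sqrt{5c^2+4c})/(2a)$.

**Theorem 4.1.** *The pair $(a,b)$ is attainable if and only if $a\ge1$ and $b\ge B(a)$.*

*Proof.* Sufficiency follows from Theorem 4.4 and (2). Necessity is proved in appendix B.2.

The obstruction already occurs for the uniform expert, and it approaches $B(a)$ at rate $1/K$. Call $(\delta_n)$ a *high-confidence sequence* if $\ell_n=\log(1/\delta_n)$ satisfies $\ell_n\to\infty$ and $\ell_n/n\to0$. Put $\omega_n=\sqrt{2\ell_n/n}$.

**Theorem 4.2.** *Let $K$ be even, $q$ uniform, $a\ge1$, and $(\delta_n)$ a high-confidence sequence. Suppose that for all large $n$ some estimator satisfies (4) for all $p^\star$, with $\delta=\delta_n$ and with $\omega_n$ in place of $\epsilon_n$. Then*

$$b\ge\max\{2,\ B(a)-4/K\}.$$

*Proof.* See appendix B.2.

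### 4.2 An estimator on the curve

Fix $a\ge1$ and $x,q\in\mathcal C$. Let $d(y,t)=y\log(y/t)-y+t$, with $d(0,t)=t$ and $d(y,0)=\infty$ for $y>0$. Then $\mathbb{KL}(x\|p)=\sum_id(x_i,p_i)$. For $s>0$ and $u\in\mathbb R$, set

$$\Psi_i(u)=\min_{0\le t\le1}\Big\{a|t-q_i|+u(t-x_i)+\frac{d(x_i,t)}s\Big\}.\tag{7}$$

The first-order condition shows that a minimizer is

$$\pi_i(u)=\min\Big\{1,\ \operatorname{median}\Big(\frac{x_i}{1+s(u+a)},\ q_i,\ \frac{x_i}{1+s(u-a)}\Big)\Big\},$$

where a fraction with nonpositive denominator is read as $+\infty$. In words, the expert's value is kept unless its ratio to the empirical value is too large or too small. We average this rule over a window of length $2$:

$$P_i(s,\nu)=\frac12\int_{\nu-1}^{\nu+1}\pi_i(u)\,du=x_i+\frac{\Psi_i(\nu+1)-\Psi_i(\nu-1)}2.\tag{8}$$

The second equality holds because $\Psi_i$ is concave with supergradient $\pi_i-x_i$.

**Proposition 4.3 (Existence).** *For each $s>0$ there is $\nu$ with $P(s,\nu)\in\mathcal C$. The distribution $P(s)=P(s,\nu)$ and the number*

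$$\Phi(s)=\sum_i\Psi_i(\nu+1)=\sum_i\Psi_i(\nu-1)$$

*do not depend on the choice of such a $\nu$. The function $\Phi$ is continuous, $0\le\Phi\le2a$, and $s\Phi(s)$ is nondecreasing. Moreover $P(s)\to q$ as $s\to\infty$.*

*Proof.* See appendix A.1.

Given $\epsilon>0$, our estimator is

$$\hat p^{\,a}=\begin{cases}P(s)&\text{for any solution $s$ of }s\Phi(s)=\epsilon^2/2,\\ q&\text{if there is no solution.}\end{cases}\tag{9}$$

It is computed by two nested monotone one-dimensional searches, with $O(K)$ operations per evaluation.

**Theorem 4.4.** *For all $a\ge1$, $x,q\in\mathcal C$ and $\epsilon>0$, every $p\in\mathcal C$ with $\mathbb{KL}(x\|p)\le\epsilon^2/2$ satisfies*

$$\|\hat p^{\,a}-p\|\le\min\{a\|q-p\|,\ B(a)\,\epsilon\}.$$

*Proof.* See appendices A.2 to A.4.

### 4.3 The optimal curve for barycenters

Let $B_{\rm bar}(a)=3a-2\sqrt{2a(a-1)}$ for $1\le a\le2$, and $B_{\rm bar}(a)=2$ for $a\ge2$.

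**Theorem 4.5.** *The pair $(a,b)$ is attainable by barycenters if and only if $a\ge1$ and $b\ge B_{\rm bar}(a)$. The lower bound on $b$ already holds for $K=4$. Moreover $B_{\rm bar}(a)>B(a)$ for $1\le a<2$.*

*Proof.* See appendix B.3.

The optimal barycenter is that of [6] with its radius multiplied by $b-1$. Any further gain requires leaving the segment between $q$ and $x$.

### 4.4 The Kullback-Leibler loss

The bound on $\mathbb{KL}(\hat p\|p^\star)$ stated in [6] contains a random factor that depends on $p^\star$. A short argument shows that no estimator can replace it by a constant.

**Proposition 4.6.** *Suppose that $q_i>0$ and $(1-q_i)^n(1-\delta)>\delta$ for some $i$. Let $a,R\in(0,\infty)$. No estimator satisfies, for all $p^\star\in\mathcal C$,*

$$\mathbb P\big[\mathbb{KL}(\hat p\|p^\star)\le\min\{a\,\mathbb{KL}(q\|p^\star),R\}\big]\ge1-\delta.$$

*Proof.* See appendix B.4.

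Such experts exist for all $n$, all $K\ge2$ and all $\delta<1/2$.

### 4.5 Some numerical values

The table gives the best factor $b$ against the data, rounded to three decimals.

| Factor $a$ against the expert | 1 | 1.01 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| All estimators, $B(a)$ | 2.414 | 2.290 | 2.116 | 2.042 | 2.008 | 2 |
| Barycenters, $B_{\rm bar}(a)$ | 3 | 2.746 | 2.362 | 2.169 | 2.051 | 2 |

Although $(2,2)$ lies on the optimal curve, $a$ can be lowered to $1.5$ for an increase of $0.4\%$ in $b$.

For the values $K=128$ and $\delta=10^{-6}$ used in [6], Proposition 4.6 applies to every expert with full support when $n\le1700$.

## 5 Conclusion and perspectives

We have determined how far the constants in (1) can be improved, both for barycenters and for arbitrary estimators. The optimal estimator treats each coordinate according to the ratio between the expert and the data, which a single weight cannot do.

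Like the constant in (1), our constants are uniform in $n$, $K$, $\delta$ and $q$. The lower bounds come from the regime where $\log(1/\delta)$ is large compared with $K$. They do not exclude smaller constants at a fixed confidence level, or guarantees with an additive remainder. For a fixed even $K$, Theorems 4.2 and 4.4 leave a gap of at most $4/K$, which we have not closed.

## A Proof of the guarantees for the estimator (9)

### A.1 Existence

*Proof of Proposition 4.3.* Each $P_i(s,\cdot)$ is continuous and nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Since $K\ge2$, some $\nu$ makes the sum equal to $1$. By monotonicity, all such $\nu$ give the same vector.

Let $F=\sum_i\Psi_i$. By (8), the sum is $1$ exactly when $F(\nu-1)=F(\nu+1)$. A concave function with this property is at most this common value outside $(\nu-1,\nu+1)$. Hence

$$\Phi(s)=\max_\mu\min\{F(\mu-1),F(\mu+1)\}.$$

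As a minimum of affine functions, $F$ is jointly concave in $(1/s,u)$. So $\Phi$ is a finite concave function of $1/s\in(0,\infty)$, and is continuous.

Taking $t=x_i$ in (7) gives $\Phi\le a\|x-q\|\le2a$. Since $a\ge1$ and $d\ge0$, we also have

$$\Psi_i(\pm1)\ge\pm(q_i-x_i).\tag{10}$$

Thus $F(\pm1)\ge0$ and $\Phi\ge0$. A nonnegative concave function on $(0,\infty)$ divided by its argument is nonincreasing, so $s\Phi(s)$ is nondecreasing in $s$.

Taking $t>0$ close to $q_i$ in (7) shows that (10) becomes an equality in the limit $s\to\infty$. Therefore $P(s,0)\to q$. All coordinates of $P(s)-P(s,0)$ have the same sign, so

$$\|P(s)-P(s,0)\|=\Big|1-\sum_iP_i(s,0)\Big|\to0.\qquad\square$$

In the next two subsections we fix $s$ and a corresponding $\nu$, and write $P=P(s)$, $\Phi=\Phi(s)$ and $\beta=\beta(a)$. Let $\Lambda_i$ be the affine function equal to $\Psi_i$ at $\nu\pm1$. Its slope is $P_i-x_i$, and $\sum_i\Lambda_i$ is the constant $\Phi$. By concavity, $\Lambda_i\ge\Psi_i$ outside $(\nu-1,\nu+1)$.

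### A.2 Comparison with the expert

**Lemma A.1.** *For every $p\in\mathcal C$,*

$$\|P-p\|\le a\|q-p\|+\mathbb{KL}(x\|p)/s-\Phi.$$

*Proof.* For $\sigma=\pm1$, take $u=\nu+\sigma$ and $t=p_i$ in (7). Since $\Psi_i(\nu+\sigma)=\Lambda_i(\nu)+\sigma(P_i-x_i)$, we get

$$\sigma(P_i-p_i)\le a|p_i-q_i|+\nu(p_i-x_i)+d(x_i,p_i)/s-\Lambda_i(\nu).$$

Maximize over $\sigma$ and sum over $i$. $\square$

### A.3 An inequality of Pinsker type

**Lemma A.2.** *For every $\lambda>0$,*

$$\lambda\|P-x\|\le\Phi+\frac s2\Big(\beta^2\lambda^2+\frac{s^2\lambda^4}{36}\Big).$$

*Proof.* Let $I=\{i:P_i<x_i\}$ and let $J$ be its complement. For every real $u$,

$$\Phi-\lambda\|P-x\|=\sum_{i\in I}\Lambda_i(u+\lambda)+\sum_{i\in J}\Lambda_i(u-\lambda).\tag{11}$$

We shall bound every term from below using the same multiple of $x_i-q_i$, so that the expert disappears from the sum.

**Step 1: a lower bound on $\Psi_i$.** Let $g(y)=y+sy^2/3$. We claim that

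$$\Psi_i(u)\ge\xi(x_i-q_i)-\frac s2x_iy^2\qquad\text{whenever }|\xi|\le a\text{ and }u+\xi=g(y).\tag{12}$$

The function $r\log r-r+1-\frac{3(r-1)^2}{2(r+2)}$ and its derivative vanish at $r=1$. Its second derivative $1/r-27/(r+2)^3$ is nonnegative, so the function is nonnegative. With $w=(x_i+2t)/3$, this gives

$$\frac{d(x_i,t)}s\ge\frac{(t-x_i)^2}{2sw}\ge-y(t-x_i)-\frac{swy^2}2.$$

The inequality between the outer terms also holds if $w=0$. Using $a|t-q_i|\ge\xi(t-q_i)$, the objective in (7) is therefore at least

$$\xi(x_i-q_i)+\frac{sy^2}3(t-x_i)-\frac{sy^2}6(x_i+2t).$$

This equals the right side of (12).

**Step 2: the easy cases.** Put $\mu=s\lambda^2/3$. Suppose that some $u\in[\mu-a,\mu+a]$ has both $u-\lambda$ and $u+\lambda$ outside $(\nu-1,\nu+1)$. In (11), use $\Lambda_i\ge\Psi_i$, and then (12) with $\xi=\mu-u$ and $y=\pm\lambda$. This gives $\Phi-\lambda\|P-x\|\ge-s\lambda^2/2$, which suffices since $\beta\ge1$.

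Such a $u$ exists in two situations.

- If $|\nu-\mu|\ge\lambda-c$, take $u=\mu-a$ when $\nu\ge\mu$, and $u=\mu+a$ otherwise.
- If $|\nu-\mu|<\lambda-c$ and $\lambda\ge1$, then $|\nu-\mu|\le a+(\lambda-1)$. Take $u$ within $a$ of $\mu$ and within $\lambda-1$ of $\nu$.

We may thus assume that $\lambda<1$ and $|\nu-\mu|<\lambda-c$. In particular $c<\lambda$, and

$$g(-\lambda)<\nu-c\le\nu+c<g(\lambda).$$

**Step 3: two laws with equal variances.** By continuity there are $-\lambda<y_-\le y_+<\lambda$ with

$$g(y_+)=\nu+c=(\nu-1)+a,\qquad g(y_-)=\nu-c=(\nu+1)-a.$$

Let $v_+=\lambda-y_+>0$ and $v_-=\lambda+y_->0$. As $f_+$ increases from $\lambda$ to $1$, the number $f_-=1+\lambda-f_+$ decreases from $1$ to $\lambda$. We can therefore choose $f_+$ such that

$$v_+^2\,\frac{1-f_+}{f_+}=v_-^2\,\frac{1-f_-}{f_-}=:V.$$

Put $z_+=y_++v_+/f_+\ge\lambda$ and $z_-=y_--v_-/f_-\le-\lambda$. The law with mass $1-f_\pm$ at $y_\pm$ and mass $f_\pm$ at $z_\pm$ has mean $\pm\lambda$ and variance $V$. Hence

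$$(1-f_\pm)y_\pm^2+f_\pm z_\pm^2\le\lambda^2+V,\tag{13}$$

with equality for now, and the mean of $g$ under this law is $\pm\lambda+s(\lambda^2+V)/3$. Define $\xi_\pm$ by

$$g(z_+)=(\nu+1)+\xi_+,\qquad g(z_-)=(\nu-1)+\xi_-.\tag{14}$$

Using the two means of $g$ and $f_++f_-=1+\lambda$, we find

$$(1-f_+)a+f_+\xi_+=-(1-f_-)a+f_-\xi_-.\tag{15}$$

Indeed, both sides equal $s(\lambda^2+V)/3-\nu+f_--f_+$.

**Step 4: we may assume $|\xi_\pm|\le a$.** Since $g(z_+)\ge g(\lambda)>\nu+c$, we have $\xi_+\ge-a$. Then (15) gives $\xi_-\ge-a$. If $\xi_-\le a$, then (15) also gives $\xi_+\le a$.

If instead $\xi_->a$, replace $(z_-,\xi_-)$ by $(y_+,a)$, and lower $\xi_+$ until (15) holds again. The new value is $\xi_+'=a(2\lambda-f_+)/f_+$, which lies in $[-a,a]$. Since $\nu+1+\xi'_+\in[g(y_-),g(z_+)]$, this number equals $g(z_+')$ for some $z_+'\in[y_-,z_+]$. Replace $(z_+,\xi_+)$ by $(z_+',\xi_+')$. Neither $z_+^2$ nor $z_-^2$ has increased, so (13), (14) and (15) all hold for the new values.

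**Step 5: summation.** Let $k$ be the common value in (15), and take $u=\nu+f_+-f_-$. Then

$$\Lambda_i(u+\lambda)=(1-f_+)\Psi_i(\nu-1)+f_+\Psi_i(\nu+1),$$

$$\Lambda_i(u-\lambda)=(1-f_-)\Psi_i(\nu+1)+f_-\Psi_i(\nu-1).$$

Apply (12) to these four terms, with $(\xi,y)$ equal to $(a,y_+)$, $(\xi_+,z_+)$, $(-a,y_-)$ and $(\xi_-,z_-)$ respectively. By (13) and (15), both lines are at least $k(x_i-q_i)-\frac s2x_i(\lambda^2+V)$. So (11) gives

$$\Phi-\lambda\|P-x\|\ge-\frac s2(\lambda^2+V).\tag{16}$$

**Step 6: the size of $V$.** We have $(1-f_+)(1-f_-)=f_+f_--\lambda$ and $f_+f_-\le(1+\lambda)^2/4$. Multiplying the two expressions for $V$ yields

$$V=v_+v_-\sqrt{1-\frac\lambda{f_+f_-}}\le v_+v_-\,\frac{1-\lambda}{1+\lambda}.$$

Let $\Delta=y_+-y_-$ and $\eta=s\Delta/3$. Then $v_++v_-=2\lambda-\Delta$ and $2c=g(y_+)-g(y_-)=\Delta+\eta(v_--v_+)$. It follows that

$$2(\lambda-c)=(1+\eta)v_++(1-\eta)v_-.$$

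The square of a sum of two reals is at least four times their product, so $(1-\eta^2)v_+v_-\le(\lambda-c)^2$. The same fact gives

$$\eta^2v_+v_-\le\frac{s^2\Delta^2(2\lambda-\Delta)^2}{36}\le\frac{s^2\lambda^4}{36}.$$

Since $c<\lambda<1$, definition (6) now gives

$$V\le(\lambda-c)^2\frac{1-\lambda}{1+\lambda}+\frac{s^2\lambda^4}{36}\le(\beta^2-1)\lambda^2+\frac{s^2\lambda^4}{36}.$$

Together with (16), this proves the lemma. $\square$

### A.4 Comparison with both models

*Proof of Theorem 4.4.* The bound $a\|q-p\|$ is immediate if $\hat p^{\,a}=q$. Otherwise $\Phi(s)=\epsilon^2/(2s)$, and the bound follows from Lemma A.1.

For the other bound we may assume $\epsilon<1$, since $\mathcal C$ has diameter $2\le B(a)$. Whenever $s\Phi(s)\le\epsilon^2/2$, Lemma A.2 with $\lambda=\epsilon/(s\beta)$ gives

$$\|P(s)-x\|\le\beta\epsilon+\frac{\epsilon^3}{72\beta^3}\le\beta\epsilon+\frac{\epsilon^3}{72}.\tag{17}$$

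Suppose the equation in (9) has no solution. The continuous function $s\Phi(s)$ tends to $0$ as $s\to0$, so it stays below $\epsilon^2/2$. Then (17) holds for all $s$, and passes to the limit $q$. In both cases of (9), therefore, $\|\hat p^{\,a}-x\|\le\beta\epsilon+\epsilon^3/72$.

The cubic term is absorbed by (5). The number $v=\epsilon-\epsilon^3/72$ satisfies

$$v^2+\frac{v^4}{18}\ge\epsilon^2-\frac{\epsilon^4}{36}+\Big(\frac{71}{72}\Big)^4\frac{\epsilon^4}{18}\ge\epsilon^2,$$

so $\|x-p\|\le v$. The triangle inequality gives $\|\hat p^{\,a}-p\|\le(1+\beta)\epsilon$. $\square$

## B Proof of the lower bounds and of the barycenter curve

### B.1 A change of measure

Fix $K$ and a high-confidence sequence, and write $\omega=\omega_n$. Events may depend on the independent randomization of the estimator.

**Lemma B.1.** *Let $r,p\in\mathcal C$ depend on $n$, with $p-r=\omega e$ for a fixed vector $e$. Suppose that $r_i\to\bar r_i>0$ whenever $e_i\ne0$, and that*

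$$\sigma^2=\sum_{i:\,e_i\ne0}e_i^2/\bar r_i<1.$$

*If $\mathbb P_p[E_n]\le\delta_n$, then $\mathbb P_r[E_n]\to0$.*

*Proof.* For large $n$, the distributions $r$ and $p$ have the same support. Let $W$ be the log-likelihood ratio of $r$ against $p$ for the whole sample. Under $r$, a Taylor expansion shows that $W$ has mean $n\mathbb{KL}(r\|p)=(\sigma^2+o(1))\ell_n$ and variance $O(n\omega^2)=O(\ell_n)$. For $\sigma^2<\tau<1$, Chebyshev's inequality gives

$$\mathbb P_r[E_n]\le e^{\tau\ell_n}\delta_n+\mathbb P_r[W>\tau\ell_n]\to0.\qquad\square$$

Suppose that a fixed finite number of distributions satisfy the lemma with the same $r$, and that an estimator has a guarantee of level $1-\delta_n$ at each. Then, with $\mathbb P_r$-probability tending to one, its output satisfies all these guarantees at once.

### B.2 Arbitrary estimators

*Proof of Theorem 4.2.* Write $K=2m$ and index the points by $(i,\pm)$, $1\le i\le m$. For $h\in\mathbb R^m$ and large $n$, define

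$$p[h]_{(i,\pm)}=\frac{1\pm\omega h_i}K.$$

Lemma B.1 applies to $r=p[h']$ and $p=p[h]$ when $\frac1m\sum_i(h_i-h_i')^2<1$. Given an output $\hat p$, let $t_i=m(\hat p_{(i,+)}-\hat p_{(i,-)})/\omega$, and let $\bar t$ be the mean of the $t_i$. Then

$$\|\hat p-p[h]\|\ge\frac\omega m\sum_i|t_i-h_i|,\qquad\|q-p[h]\|=\frac\omega m\sum_i|h_i|.\tag{18}$$

Fix $\rho\in(0,1)$. First take $r=p[\rho\mathbf 1]$. Some output satisfies the guarantees at both $q=p[0]$ and $p[2\rho\mathbf 1]$. The first forces $\hat p=q$, and the second then gives $b\ge2\rho$. Hence $b\ge2$, which finishes the proof when $a\ge2$.

Now let $a<2$. Choose an integer $j\le m$ with $\lambda=2j/m-1>c$. Put

$$f=\frac jm,\qquad C=\frac c\lambda,\qquad A=\frac{1-(1-f)C}f,$$

so that $0\le C<1\le A$. Define $N=N(\lambda)\ge1$ by

$$N^2=fA^2+(1-f)C^2=1+\Big(1-\frac c\lambda\Big)^2\frac{1-\lambda}{1+\lambda}.$$

Let $\kappa=\rho/N$, $\theta=\kappa(A-C)$ and $r=p[\kappa A\mathbf 1]$. Consider the vectors

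$$h^{\rm far}=(\kappa A+\rho)\mathbf 1,\qquad h^S=\theta\,\mathbf 1_{S^c}\quad(S\subset\{1,\dots,m\},\ |S|=j).$$

Each is at mean squared distance $\rho^2<1$ from $\kappa A\mathbf 1$. For large $n$, some output therefore satisfies the guarantees at all the corresponding distributions.

Under $p[h^S]$ the expert is exactly right on a majority of the coordinates. By (18), the guarantee against the expert gives

$$\frac1m\Big(\sum_{i\in S}t_i+\sum_{i\notin S}(\theta-t_i)\Big)\le a(1-f)\theta.$$

Averaging over $S$ yields $\lambda\bar t\le c(1-f)\theta$, that is, $\bar t\le C(1-f)\theta$. The guarantee against the data at $p[h^{\rm far}]$ then gives

$$b\ge\rho+\kappa A-\bar t\ge\rho+\kappa\big(A-(1-f)C(A-C)\big)=\rho+\kappa N^2=\rho(1+N).$$

Letting $\rho\to1$, we get $b\ge1+N(\lambda)$.

Any $\lambda_0\in(c,1]$ has an admissible value $\lambda=2j/m-1$ in $[\lambda_0,\lambda_0+2/m]$. On $(c,1]$ the factor $(1-c/\lambda)^2$ is nondecreasing and at most $1$, and $(1-\lambda)/(1+\lambda)$ is $2$-Lipschitz. So $N(\lambda)^2\ge N(\lambda_0)^2-4/m$. Since $N\ge1$, this implies $N(\lambda)\ge N(\lambda_0)-2/m$. Taking the supremum over $\lambda_0$ gives $b\ge B(a)-4/K$. $\square$

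*Necessity in Theorem 4.1.* Let $(a,b)$ be attainable. Fix $n$ and $\delta<1/2$. Under $p^\star=q$, the estimator outputs $q$ with probability at least $1-\delta$. By continuity, it does so with probability greater than $\delta$ under some $p^\star\ne q$. Hence $a\ge1$.

Next take $\delta_n=e^{-\sqrt n}$. For each fixed $K$, (3) gives $\epsilon_n\le(1+o(1))\omega_n$. Theorem 4.2 then applies to every $b'>b$ and every even $K$, so $b\ge B(a)$. $\square$

### B.3 Barycenters

*Proof of Theorem 4.5.* We already know that $a\ge1$ is necessary. For $0\le\theta<1$, let

$$H(\theta)=2+\theta-c\,\theta\,\frac{1+\theta}{1-\theta}=3a-a(1-\theta)-\frac{2c}{1-\theta}.$$

The second expression shows that $\sup H=B_{\rm bar}(a)$.

**Upper bound.** Let $b=B_{\rm bar}(a)$. Output $q$ if $\|x-q\|\le(b-1)\epsilon_n$, and otherwise use the weight $\alpha=1-(b-1)\epsilon_n/\|x-q\|$. On the event $\|x-p^\star\|\le\epsilon_n$, the error is at most $b\epsilon_n$.

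To compare with the expert, we may assume $\alpha>0$. Put $\theta=\|q-p^\star\|/\epsilon_n$. By convexity, the error is at most $(\theta+\alpha(1-\theta))\epsilon_n$. This is at most $\theta\epsilon_n$ if $\theta\ge1$. If $\theta<1$, then $\|x-q\|\le(1+\theta)\epsilon_n$ and $b\ge H(\theta)$ give

$$\alpha\le\frac{2+\theta-b}{1+\theta}\le\frac{c\,\theta}{1-\theta}.$$

So the error is at most $a\theta\epsilon_n$.

**Lower bound.** Take $\delta_n=e^{-\sqrt n}$, so that $\epsilon_n\le(1+o(1))\omega$. Fix $0<\theta<\rho<1$ and let $\eta=\theta\omega/2$. For $j=0,1,2$, set

$$q=\Big(\frac{1-\eta}2,\frac{1-\eta}2,\eta,0\Big),\qquad p^j=\Big(\frac{1-\eta+j\rho\omega}2,\frac{1-\eta-j\rho\omega}2,0,\eta\Big).$$

Lemma B.1 applies to $r=p^1$ and each of $p^0,p^2$, with $\sigma=\rho$. Under $p^1$ we also have $\mathbb E\|x-p^1\|\le2/\sqrt n=o(\omega)$. We can thus choose outcomes for which both guarantees hold and $\|x-p^1\|=o(\omega)$.

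Along a subsequence, the weights used on these outcomes converge to some $\alpha\in[0,1]$. Dividing the two guarantees by $\omega$ and passing to the limit gives

$$(1-\alpha)\theta+\alpha\rho\le a\theta,\qquad(1-\alpha)\theta+(2-\alpha)\rho\le b.$$

The first inequality gives $\alpha\le c\theta/(\rho-\theta)$. The second then gives

$$b\ge2\rho+\theta-c\,\theta\,\frac{\rho+\theta}{\rho-\theta}.$$

Letting $\rho\to1$ and taking the supremum over $\theta$, we obtain $b\ge B_{\rm bar}(a)$.

**Strict separation.** For $a=1$ we have $3>1+\sqrt2$. For $1<a<2$, let $\lambda\in(c,1)$ attain the supremum in (6), and put $\theta=(1-\lambda)/(1+\lambda)$. Then

$$B_{\rm bar}(a)\ge H(\theta)=2+\theta\Big(1-\frac c\lambda\Big)>2+\frac\theta2\Big(1-\frac c\lambda\Big)^2\ge B(a).\qquad\square$$

### B.4 The Kullback-Leibler loss

*Proof of Proposition 4.6.* Suppose such an estimator exists. The hypothesis implies $q_i<1$, so we may let $p$ be $q$ conditioned on avoiding $i$. Under $p$, a finite loss requires $\hat p_i=0$, so this event has probability at least $1-\delta$.

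A sample from $q$ avoids $i$ with probability $(1-q_i)^n$, and is then distributed as a sample from $p$. Therefore

$$\mathbb P_q[\hat p_i=0]\ge(1-q_i)^n(1-\delta)>\delta.$$

But the guarantee at $p^\star=q$ requires $\hat p=q$ with probability at least $1-\delta$. Since $q_i>0$, this is a contradiction. $\square$
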